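# Characterizing Bounded-Degree Infinite Networks Whose Flows Always Reduce to Extreme Points

Claude

*Autonomous unpublished manuscript*

A feasible infinite network flow problem in $l_\infty$ may have no extreme point. We determine the graphs of bounded degree in which, under every orientation, the support of every bounded feasible flow contains that of an extreme point. They are the graphs that exclude subdivisions of two structures built from a binary tree of some fixed height. Applications to minimum cost flows, infinite horizon planning and finite networks are presented.

## 1. Introduction

We consider uncapacitated flow problems on countable networks of bounded degree, with flows in $l_\infty$. Ghate and Smith [7] showed that a basic feasible solution (BFS) of such a problem is an extreme point, and that an extreme point with strictly positive support is a BFS. We ask when there is any extreme point to which these results can be applied.

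In finite dimensions, a feasible solution can always be moved to an extreme point without enlarging its support. In $l_\infty$ this can fail.

**Example 1** Direct the infinite binary tree away from its root. The root supplies two units and every other node supplies one, so $x\equiv1$ is feasible. In any feasible flow, always following the larger outflow gives an infinite path carrying at least $1/2$ on every arc. If a node uses both outgoing arcs, flow can be shifted in either direction between two such paths. An extreme point would therefore use one arc out of each node, and carry $2,3,4,\dots$ along a path from the root. Hence there is none in $l_\infty$.

Romeijn, Sharma and Smith [10] characterized the extreme points of capacitated infinite networks. Ryan, Smith and Epelman [11] obtained optimal extreme points for a class of acyclic pure-supply networks. The growth in Example 1 is the mechanism behind the logarithmic gap for confluent flows of Chen et al. [4]. The unsplittable transshipments of Debgupta, Morell and Skutella [5] have small congestion, but their supports need not be forests.

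If signs are ignored, a spanning tree of small congestion turns any flow into a tree flow of comparable size. Such trees exist in $k$-outerplanar graphs of bounded degree [2]. The related tree decompositions indexed by spanning trees have bounded width when pathwidth is bounded [3], but not in general when treewidth is bounded [1]. These results do not yield extreme points, since the tree flow may be negative.

Our results are as follows. (i) Two obstructions are identified: binary trees that continue into rays, and the reflected trees of Blanco et al. [1]. (ii) In finite networks of bounded degree that exclude a reflected tree, we show that every flow reduces to a forest with a bounded increase in norm. (iii) We deduce that, in bounded degree, there is no third obstruction. (iv) Applications are given in the last section.

The characterization concerns all orientations and flows of a graph at once. It does not decide an individual instance on a graph containing the obstructions. Our constants are very large.

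## 2. Characterization of networks

Let $\Gamma$ be a countable graph with degrees at most $\Delta$, where $\Delta\ge2$. Parallel edges are allowed and loops are not. Let $G=(V,E)$ be an orientation of $\Gamma$, with node-arc matrix $A$. The constraints are

$$Ax=d,\qquad x\ge0,\qquad x\in l_\infty. \tag{1}$$

A *flow* is any $0\le x\in l_\infty$, regarded as feasible to (1) with $d=Ax$. We write $\|x\|$ for its supremum norm, $S(x)$ for its support, and $G(x)$ for the graph formed by $S(x)$. Paths, cycles and connectivity ignore directions. A *ray* is a one-way infinite path and a *double ray* is a two-way infinite path.

A flow $x$ is an extreme point if and only if no $u\neq0$ satisfies $Au=0$ and $|u|\le x$. It is a BFS if no other vector in $l_\infty$ supported in $S(x)$ solves the equality constraints. Every BFS is extreme, and every integer extreme point is a BFS [7, Proposition 2.6 and Corollary 2.12].

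**Definition 2.1.** A flow $y$ is a *reduction* of $x$ if $Ay=Ax$ and $S(y)\subseteq S(x)$. A ray or double ray is *strong* if the infimum of $x$ on it is positive.

Let $C$ be a closed trail in $G(x)$ or a strong double ray. Small amounts can be sent along $C$ in both directions, so an extreme point admits no such $C$.

To *push* along $C$, choose a direction in which some arc is backward. Let $\theta$ be the infimum of $x$ on the backward arcs, and send $\theta$ units along $C$. The result is a reduction of norm at most $2\|x\|$ whose infimum on $C$ is zero. It is integer if $x$ is.

**Definition 2.2.** $R_0$ is an edge, whose ends are its *poles*. To form $R_{h+1}$, take two copies of $R_h$, identify their first poles, identify their second poles, and attach a pendant edge at each identified node. The new leaves are the poles. The tree $T_h$ is defined by the same recursion with a single pole, starting from a ray $T_0$ whose pole is its first node.

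**Theorem 2.3.** *For a countable loopless graph $\Gamma$ of bounded degree, the following are equivalent.*

*(a) For some $h$, $\Gamma$ contains no subdivision of $R_h$ and no subdivision of $T_h$.*

*(b) There is a $K$ such that, in every orientation, every flow $x$ has an extreme reduction $y$ with $\|y\|\le K\|x\|$.*

*(c) In every orientation, every flow has an extreme reduction.*

*(d) In every orientation, every integer flow has a reduction that is a BFS.*

*In (b), $K$ can be taken to depend only on $\Delta$ and $h$.*

We use three standard facts about tree decompositions [6,8]. The first is the excluded planar minor theorem, which applies to subdivisions here because $R_h$ is planar with degrees at most three.

* **(W1)** For every $h$ there is a $k$ such that every finite graph with no subdivision of $R_h$ has a tree decomposition with bags of size at most $k$.

Given such a decomposition and a family of connected subgraphs:

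* **(W2)** If no $n$ members are pairwise disjoint, then some set of at most $(n-1)k$ nodes meets them all.
* **(W3)** If the members are pairwise disjoint, then some bag can be deleted so that each remaining component contains at most half of them.

**Proposition 2.4.** *If (a) fails, then some orientation has a $0$–$1$ flow with no extreme reduction.*

*Proof.* Direct a subdivision of $R_h$ or $T_h$ away from its first pole, and take the demands of $x\equiv1$. Each node with two outgoing arcs then supplies one unit. In any feasible flow, if $\phi$ units enter a constituent copy of height $i\geq1$, then $\phi+1$ units enter its two subcopies in total. A copy of $R_i$ has zero total demand in its interior, so what enters it also leaves it.

By induction, a copy with positive inflow contains a path in the support between its poles (for $R_i$), or a strong ray from its pole (for $T_i$). At an extreme point, two sibling copies therefore cannot both have positive inflow. Hence some arc carries $h+1$.

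It now suffices to find pairwise disjoint subdivisions of unbounded height, and to let $x$ be the indicator of their union. Note that $R_{h+l+1}$ contains $2^l$ disjoint copies of $R_h$, and likewise for $T_{h+l+1}$. If $\Gamma$ contains subdivisions of all $R_h$, we can thus choose them successively, each avoiding the finitely many nodes already used.

Otherwise (W1) applies to all finite subgraphs with a common $k$, and $\Gamma$ is *tall*, meaning that it contains subdivisions of all $T_h$. We claim that a tall subgraph $H$ contains, for each $h$, a subdivision $C$ of $T_h$ with $H-V(C)$ tall. This again permits a successive choice.

Take disjoint subdivisions $C_1,\dots,C_{k+1}$ of $T_h$ in $H$. If the claim fails, then for some $l$ every subdivision of $T_l$ in $H$ meets every $C_i$. Take disjoint ones $D_1,\dots,D_{k+1}$. Replace all these trees by finite subtrees so that each $C_i$ still meets each $D_j$. The connected graphs $C_i\cup D_j$ pairwise intersect, yet no $k$ nodes meet them all. This contradicts (W2). $\square$

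## 3. Reduction in finite networks

All networks in this section are finite.

**Lemma 3.1.** *Let $D=\{r_1,\dots,r_n\}$ be a set of arcs, each carrying at most $M$. Repeatedly push along closed trails that meet $D$, always in the direction that decreases the arc of $D$ of largest index on the trail. The process is finite, and the total amount sent is at most $2^nM$.*

*Proof.* Each push empties an arc. If $p_i$ is the total sent on trails with largest index $i$, then $p_i\le M+\sum_{l>i}p_l$. $\square$

For $X\subseteq E$, let $Z(X)$ be the set of nodes incident with both $X$ and $E\setminus X$. The function $\lambda(X)=|Z(X)|$ is symmetric and submodular. A *separation* is a partition of $E$ into two nonempty *sides*, and its *order* is their common value of $\lambda$. Two separations are *nested* if a side of one is contained in a side of the other.

Let $\mathcal L$ be a set of pairwise nested separations. Its *pieces* are the classes of arcs that no member separates. Any two of its sides that miss a common arc are disjoint or comparable. Thus the maximal sides disjoint from a piece partition the complement of that piece. We say that they *surround* it. A subgraph *touches* a side if it contains an end of one of the side's arcs.

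**Definition 3.2.** A *double tripod* consists of three pairwise disjoint sides of $\mathcal L$ and two node-disjoint connected subgraphs, each of which touches all three sides and uses none of their arcs.

We will use the following observation twice.

$(*)$ If a family of disjoint sides is minimal such that deleting its arcs from a subgraph separates two given nodes, then the resulting components of both nodes touch every side in the family.

**Lemma 3.3.** *Suppose $\mathcal L$ has orders at most $k$ and no double tripod. Suppose no cycle of $G(x)$ lies within a piece. Then pushes reduce $x$ to a flow $y$ such that $G(y)$ is a forest and $\|y\|\le(1+2k2^{k\Delta})^k\|x\|$.*

*Proof.* *Step 1: choosing paths.* Let $\{Y,Y'\}\in\mathcal L$. Let $H$ be a connected subgraph with arcs in $Y$, containing distinct nodes $z,z'\in Z(Y)$. We claim that $H$ has a $z$–$z'$ path with the following property: it uses a side $X\subseteq Y$ only if deleting $X$ separates $z$ from $z'$ in $H$.

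Choose a path for which the family $\mathcal U$ of unused sides contained in $Y$ is maximal. Suppose it uses $X$ although $H-X$ has a $z$–$z'$ path. Let $U_1,\dots,U_n$ be the maximal members of $\mathcal U$ not contained in $X$. They are disjoint from $X$ and from each other. By maximality of $\mathcal U$, deleting $X,U_1,\dots,U_n$ separates $z$ from $z'$. A minimal separating subfamily must contain $X$ and some $U_i$. By $(*)$, the components of $z$ and $z'$ form a double tripod with $X,U_i,Y'$. This contradiction proves the claim.

*Step 2: clearing a separation.* Write $u^X$ for the restriction of $u$ to $X$, extended by zero. For $s\in\mathcal L$ with a side $X$, and for the current flow $x$, put

$$W(s)=\{Au^X:\ Au=0,\ S(u)\subseteq S(x)\}.$$

This space is the same for both sides. Its vectors vanish off $Z(X)$, so its dimension is at most $k$. It can only shrink under pushes. It is zero exactly when no cycle of $G(x)$ uses both sides.

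We *clear* $t=\{Y,Y'\}$ as follows. Form a bipartite multigraph whose vertices are the components of $S(x)\cap Y$ and of $S(x)\cap Y'$. It has one edge for each node lying in a component of each kind. While $W(t)\ne0$, some cycle of $G(x)$ changes sides, and it does so at distinct nodes. The multigraph therefore has a cycle $H_1,z_1,H_2,\dots,H_l,z_l$, where $z_0=z_l$. Join $z_{i-1}$ to $z_i$ in $H_i$ by a path from Step 1. These paths form a closed trail. Push along it by the rule of Lemma 3.1, taking for $D$ the at most $k\Delta$ arcs of $Y$ incident with $Z(Y)$. Repeat until $W(t)=0$.

We show the following.

$(**)$ If one of these trails uses a side $X$ of $s\in\mathcal L$, with $X\subseteq Y$ or $X\subseteq Y'$, then clearing $t$ strictly decreases $\dim W(s)$.

By symmetry, let $X\subseteq Y$, and suppose the path in $H_i$ uses $X$. Let $P$ be the component of $z_{i-1}$ in $H_i-X$. By Step 1, $z_i\notin P$. For a node vector $\delta$, let $\sigma(\delta)=\sum_{v\in P}\delta_v$. No support arc in $Y\setminus X$ has exactly one end in $P$, now or later. Hence

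$$\sigma(Au^X)=\sigma(Au^Y)$$

for every $u$ supported in $S(x)$. If $u$ is the unit circulation on the trail, the right side is $\pm1$, since the other paths in $Y$ lie in other components. Once $t$ is cleared, the right side is zero for every circulation in the support. This proves $(**)$.

*Step 3: phases.* Fix an arc, and call the side of each separation that misses it the *lower* side. In a phase, we scan $\mathcal L$ in order of nonincreasing size of the lower side. We clear $t$, with $Y$ its lower side, unless $\dim W(t)$ has already decreased in this phase. Every nonzero dimension decreases in each phase. After $k$ phases, every cycle of $G(x)$ would have to lie within a piece, so none remains.

Let $M$ be the norm at the start of a phase. The lower side of $t$ is contained in a side of each separation scanned earlier. If we clear $t$, then by $(**)$ its lower side has not yet been used in this phase. By Lemma 3.1, each clearing therefore sends at most $2^{k\Delta}M$.

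Finally, consider a support arc $e$ at the start of the phase. Deleting the sides surrounding its piece separates its ends in $G(x)-e$. By $(*)$, a minimal separating subfamily has at most two members. Every closed trail through $e$ uses one of them, and so uses both sides of the corresponding separation. By $(**)$, at most $2k$ clearings change the flow on $e$. Thus a phase multiplies the norm by at most $1+2k2^{k\Delta}$. $\square$

To apply Lemma 3.3, we need graphs that a double tripod assembles into larger graphs of the same kind.

**Definition 3.4.** $\Theta_0$ is the class of cycles. A graph in $\Theta_{j+1}$ consists of three disjoint members of $\Theta_j$, two further nodes called *centres*, and six paths called *legs*. Each member is joined to the two centres by two legs, which end at distinct nodes of that member. The legs are internally disjoint from each other and from the members. A member together with its two legs is a *strand*.

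These graphs are 2-connected, where a pair of parallel edges counts as 2-connected. So is the union of two strands, and so is one strand with an edge added between the centres.

**Lemma 3.5.** *Let $\Omega\in\Theta_j$ with $j\ge2h$, and attach pendant edges at distinct nodes $p,q$ of $\Omega$. The resulting graph contains a subdivision of $R_h$ whose poles are the new leaves. In particular, every member of $\Theta_{2h+2}$ contains a subdivision of $R_h$.*

*Proof.* The case $h=0$ is immediate. Assume the statement for $h$, and let $j\ge2h+2$.

Say that a graph lies *between* disjoint connected subgraphs $P,Q$ if it avoids both and has two distinct nodes adjacent to $P$ and $Q$ respectively. It suffices to find $P\ni p$, $Q\ni q$, and two disjoint members of $\Theta_{j-1}\cup\Theta_{j-2}$ between them. Indeed, each member supplies a subdivision of $R_h$, and $P,Q$ supply the two new branch nodes. Below, legs are added to $P$ and $Q$ up to, but excluding, the members chosen.

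If $p,q$ lie in one strand, link them to the two centres by disjoint paths in that strand. Use the members of the other two strands.

Otherwise $p,q$ are interior to different strands $S_1,S_2$. We find two disjoint connected subgraphs of $S_1$ with a member between them, one containing $p$ and a centre, and the other containing the other centre. We then join $q$ to the latter centre within $S_2$, avoiding the former. The third strand provides the second member.

Let $\Omega_1$ be the member in $S_1$, and let $a,b$ be the ends of its legs. If $p\notin\Omega_1$, use the two legs and $\Omega_1$ itself. If $p\in\Omega_1$, there are two cases.

* *Some strand of $\Omega_1$ has none of $a,b,p$ in its interior.* Within the other two strands, link $a,b$ to the centres of $\Omega_1$ by disjoint paths, and join $p$ to one of these paths. Use the member of the free strand.
* *The nodes $a,b,p$ are interior to three different strands of $\Omega_1$.* Choose a centre $c$ of $\Omega_1$ whose leg in the strand of $b$ misses $b$. Join $a$ and $p$ to $c$ within their own strands, avoiding the other centre. The member in the strand of $b$ is reached from $c$ along that leg. It is reached at a different node from $b$, which lies in the member or on its other leg.

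This completes the induction. The last assertion holds because $R_{h+1}$ without its poles contains $R_h$. $\square$

The first notion in the next definition is taken from Robertson and Seymour [9].

**Definition 3.6.** A side $X$ is *robust* if it has no partition into $X_1,X_2$ with $\lambda(X_1),\lambda(X_2)<\lambda(X)$. It is *$j$-rich* if, for all distinct $u,v\in Z(X)$, it contains a member of $\Theta_j$ avoiding $Z(X)$, together with disjoint paths from $u$ and $v$ to that member avoiding $Z(X)\setminus\{u,v\}$.

**Lemma 3.7.** *Let $G$ be 2-connected, with a tree decomposition whose bags have size at most $k$. Let $\mathcal L$ be a maximal set of pairwise nested separations of order at most $k$ whose sides are all robust and $j$-rich. Then no piece contains $4(2k\Delta)^k$ disjoint members of $\Theta_j$.*

*Proof.* Put $n_i=(2k\Delta)^i$. Suppose a piece $\Pi$ contains $4n_k$ disjoint members, and mark them. Call a separation of order $i$ *balanced* if each side contains at least $n_i$ marked members.

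The bag in (W3) meets at most $k\le n_k$ marked members, and each remaining component contains at most $2n_k$. Some union of components therefore contains between $n_k$ and $2n_k$ of them. Its incident arcs form a side of a balanced separation of order at most $k$. Choose a balanced separation of least order $\kappa$, and let $X$ be one of its sides.

Let $Y$ be a side surrounding $\Pi$. Submodularity and symmetry give

$$\lambda(X\cup Y)+\lambda(X\cap Y)\le\lambda(X)+\lambda(Y),$$
$$\lambda(X\setminus Y)+\lambda(Y\setminus X)\le\lambda(X)+\lambda(Y).$$

Since $Y$ is robust, we may replace $X$ by $X\cup Y$ or by $X\setminus Y$ without increasing the order. This leaves $X\cap\Pi$ unchanged. Doing so for every $Y$ gives a balanced separation of order $\kappa$ nested with all of $\mathcal L$. It splits $\Pi$, so it is not in $\mathcal L$. By maximality, one of its sides, again called $X$, fails to be robust or fails to be $j$-rich.

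In both cases we find $X'\subseteq X$ with $\lambda(X')<\kappa$ that contains at least $(n_\kappa-k)/(k\Delta)\ge n_{\kappa-1}$ marked members. This contradicts the minimality of $\kappa$.

Suppose $X_1,X_2$ show that $X$ is not robust. A marked member contained in $X$ but in neither part meets $Z(X_1)$. There are at most $k$ of these, so one of the parts serves as $X'$.

Suppose instead that $u,v$ show that $X$ is not $j$-rich. Put $Z'=Z(X)\setminus\{u,v\}$. Form $H$ from the graph on $X$ by deleting $Z'$ and adding a new edge $uv$. Let $B$ be the block of $H$ containing that edge. At least $n_\kappa-k$ marked members in $X$ avoid $Z(X)$. None of them lies in $B$, since Menger's theorem would then supply the two paths. Hence each lies in a component $C$ of $H-E(B)$.

Such a component has at most one node in $B$. Since $G$ is 2-connected, some node of $C-V(B)$ is adjacent in $G$ to $Z'$. There are thus at most $k\Delta$ such components. Choose one containing the most marked members, and let $X'$ consist of the arcs incident with $C-V(B)$. Then $X'\subseteq X$ and $Z(X')\subseteq Z'\cup(V(C)\cap V(B))$, so $\lambda(X')<\kappa$. $\square$

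**Theorem 3.8.** *For all $\Delta,h$ there is a $K$ with the following property. In a finite network with degrees at most $\Delta$ and no subdivision of $R_h$, every flow $x$ can be reduced by pushes to a flow $y$ with $G(y)$ a forest and $\|y\|\le K\|x\|$.*

*Proof.* Take $k$ from (W1). We prove the statement, with a constant $K_j$, for those networks that also contain no member of $\Theta_j$. By Lemma 3.5, $j=2h+2$ covers every case. We may take $K_0=1$.

Suppose $G$ contains no member of $\Theta_{j+1}$. Every cycle lies in a block, so we may assume that $G$ is 2-connected. Take $\mathcal L$ as in Lemma 3.7.

Suppose $P,Q$ and $X_1,X_2,X_3$ form a double tripod. The nodes at which $P$ and $Q$ touch $X_i$ lie in $Z(X_i)$. Choose such nodes $u_i\in P$ and $v_i\in Q$. Some node of $P$ is joined to $u_1,u_2,u_3$ by otherwise disjoint, possibly trivial, paths in $P$. The same holds in $Q$. Adding the members and paths provided by $j$-richness gives a member of $\Theta_{j+1}$. Hence there is no double tripod.

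By Lemma 3.7 and (W2), each piece has a set $D$ of at most $n=4k\Delta(2k\Delta)^k$ arcs meeting every member of $\Theta_j$ in that piece. Apply Lemma 3.1 within the piece until none of its support cycles meets $D$. Then apply the induction hypothesis to the piece minus $D$. Now no support cycle lies within a piece, and Lemma 3.3 applies. We may take

$$K_{j+1}=(1+2^n)\,(1+2k2^{k\Delta})^k\,K_j.\qquad\square$$

## 4. Reduction in infinite networks

**Lemma 4.1.** *Suppose $G(x)$ is a forest with no subdivision of $T_h$ and no strong double ray. Then $x$ is an extreme point.*

*Proof.* Suppose $u\ne0$, $Au=0$ and $|u|\le x$. The support of $u$ has no node of degree one. Deleting one of its arcs leaves two infinite trees, rooted at the ends of that arc. Neither contains a subdivision of the infinite binary tree, which contains $T_h$. Each therefore has a ray from its root that eventually meets only nodes of degree two in the support of $u$. On such a tail, $|u|$ is a positive constant. The two rays and the deleted arc form a strong double ray, a contradiction. $\square$

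**Lemma 4.2.** *Suppose $G(x)$ is a forest with no subdivision of $T_h$. Then $x$ has a reduction of norm at most $(3\cdot2^\Delta)^{h+1}\|x\|$ with no strong double ray. It is obtained by pushes and pointwise limits of uniformly bounded sequences.*

*Proof.* We treat each component as a rooted tree and use a version of the Horton–Strahler number. Attach a pendant edge at the root. Let $\rho$ be the largest $i$ for which the result contains a subdivision of $T_i$ with the new leaf as pole. Put $\rho=-1$ for finite trees. Then $\rho\le h$. We prove the bound with exponent $\rho+1$ by induction, the finite case being trivial.

Starting at the root, always step to a child whose subtree has the largest $\rho$. Call the resulting ray the *spine*. Every subtree hanging off the spine has smaller $\rho$ than the whole tree. Reduce these subtrees by induction, and let $M$ be the resulting norm.

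Each arc leaving the spine now begins at most one strong ray into its subtree, since two such rays would give a strong double ray there. Call these rays *teeth*. A tooth is *active* as long as it remains strong. A *hook* consists of two active teeth at different spine nodes and the spine segment between them, provided that segment lies in the support. Pushing along hooks creates no new hooks.

Consider the spine arcs $e_1,e_2,\dots$ in order. In stage $n$, while $e_n$ lies on a hook, push along such a hook with shortest segment, in the direction that decreases $e_n$. No active tooth is attached in the interior of this segment. Hence any present or later hook that contains one arc of the segment contains all of them.

A push either empties a spine arc, which ends the stage, or deactivates a tooth. The total amount sent is at most the flow on $e_n$ at the start of the stage. If there are infinitely many pushes, they therefore converge uniformly. In that case the segments grow without bound, and no active tooth remains beyond $e_n$.

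After the stage, $e_n$ lies on no hook, so neither does any spine arc used in the stage. It follows that each spine arc is used in at most one stage. Consequently each stage sends at most $M$, and each tooth is used in at most two stages. The limit over all stages has norm at most $3M$ and has no hooks.

In each component of the support of the spine, any remaining active teeth now start at a single node. Together with the spine beyond that node, if it is strong, they form at most $\Delta$ strong rays. Push along pairs of them until at most one is strong. The norm is then at most $3\cdot2^\Delta M$.

Within a hanging subtree, these pushes have changed the flow only on its tooth. They have therefore made no new ray in that subtree strong. A strong double ray would thus have to join two active teeth, or an active tooth and a tail of the spine. Both have been excluded. $\square$

*Proof of Theorem 2.3.* Assume (a), and let $x$ be a flow. Enumerate the arcs. Apply Theorem 3.8 to the first $n$ arcs, leaving the others unchanged. This gives reductions $y^n$ with $\|y^n\|\le K\|x\|$. A subsequence converges pointwise to some $y$. The rows of $A$ are finitely supported, so $y$ is a reduction of $x$.

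On any fixed cycle, the product of the entries of $y^n$ is zero for all large $n$. Hence $G(y)$ is a forest. Lemmas 4.2 and 4.1 now give (b). Pushes and pointwise limits preserve integrality, which gives (d).

Clearly (b) implies (c). By Proposition 2.4, each of (c) and (d) implies (a). $\square$

Integrality cannot be dropped from (d). Example 1 of [7] is a problem on a double ray that has extreme points but no BFS.

## 5. Applications

### 5.1. Minimum cost flows

**Corollary 5.1.** *Let the underlying graph have bounded degree and satisfy (a), and let $c\in l_1$. If $\sum_e c_ex_e$ attains its minimum over (1), then it does so at an extreme point.*

*Proof.* At an optimal flow, closed trails in the support and strong double rays have zero cost, since both directions are feasible. Pushes therefore preserve optimality. So do uniformly bounded pointwise limits, by dominated convergence. These are the only operations used in the proof of Theorem 2.3. $\square$

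### 5.2. Infinite horizon planning

Suppose the nodes are divided into periods of at most $m$ nodes each. Suppose also that $E\subseteq V\times V$ has no loops, and that every arc joins nodes in the same or consecutive periods. Arcs may point backward in time, as in models with backlogging. The feasible set can then be unbounded, so the Krein–Milman theorem does not apply.

**Corollary 5.2.** *In such a network, every flow $x$ has an extreme reduction of norm at most $K(m)\|x\|$. For costs in $l_1$, an attained optimum is attained at an extreme point.*

*Proof.* Degrees are at most $6m$, and finite subgraphs have pathwidth less than $2m$. Both $R_{4m+1}$ and $T_{4m+1}$ contain a complete binary tree of height $4m$. Every subdivision of that tree has pathwidth at least $2m$. Thus (a) holds. $\square$

In contrast, the lattice $\mathbb Z^2$ contains a subdivision of every $R_h$. Some orientation of it therefore has a $0$–$1$ flow with no extreme reduction.

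### 5.3. Finite networks

**Corollary 5.3.** *Let $\mathcal C$ be a class of finite loopless graphs of bounded degree, closed under subgraphs. The following are equivalent.*

*(i) There is a $K$ such that every feasible problem (1) on an orientation of a member of $\mathcal C$ has a BFS whose norm is at most $K$ times the least feasible norm.*

*(ii) For some $h$, $\mathcal C$ contains no subdivision of $R_h$.*

*Proof.* Theorem 3.8 shows that (ii) implies (i). The proof of Proposition 2.4 gives a ratio of at least $h+1$ on any subdivision of $R_h$. $\square$

This includes classes of unbounded pathwidth. For example, it applies to outerplanar graphs of bounded degree, because $R_3$ contains a subdivision of $K_{2,3}$.
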